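# Universal, Error-Tolerant Single Examples for Aperiodic Subsequential Functions of Known Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of a subsequential function with known states and transitions from one example. The example consists of $N$ input words and their outputs, run together without boundaries and possibly corrupted. The words are drawn independently from a source of bounded length that exercises the whole structure, as measured by a parameter $K$.

For a structure with $n$ transitions, we prove that $O(nK\log K)$ words are, with high probability, *universal*: they determine every aperiodic target, even one chosen after the input and with arbitrarily long outputs. After $\Omega(N/(K\log N))$ adversarial edits, they still determine it up to a uniform shift of the word boundaries. For morphisms on $n$ letters with uniform input, both bounds are optimal within a logarithmic factor. In particular, almost all words of length $Cn^2\log n$ are periodicity forcing.

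With polynomially more words and polynomially fewer edits, the target is recovered in polynomial time. Consequently, for almost all patterns of length at least $n^C$ on $n$ symbols, the NP-complete matching problem is solvable in polynomial time on every string.

**Keywords:** transduction, unsegmented data, edit distance, periodicity forcing words, pattern languages

## 1. Introduction

Jardine et al. [2014] showed that prior knowledge of a transducer's structure makes its outputs easy to learn. Their algorithm SOSFIA, like OSTIA [Oncina et al., 1993], works by comparing common prefixes of outputs. It therefore needs many outputs, each delimited and free of errors. This paper shows that, once the structure is known, none of these requirements is essential for aperiodic targets, those whose outputs are not all powers of one string.

There are three main results.

First, one random input from a suitable source serves all aperiodic targets at once, and it does so as an error-correcting code (Theorem 9). Its length does not depend on the size of the outputs. For morphisms, its length and the number of errors it corrects are both optimal up to a logarithm.

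Second, when the input is longer, though still polynomial, the target can be recovered in polynomial time (Theorems 17 and 18). The condition that makes the algorithm succeed can be verified before any output is seen. The polynomials here have large degree, and we do not claim a practical method.

Third, for delimited samples we characterize the input sets that suffice for every target (Theorem 2). This addresses the request of Jardine et al. for an efficient test of data sufficiency.

The one-state case is close to two older problems. A word is *periodicity forcing* if two distinct morphisms can agree on it only when both are periodic [Culik and Karhumäki, 1980]. Day et al. [2015] construct such words over arbitrary alphabets, including words with any prescribed factor. We show that almost every word is periodicity forcing, starting within a factor $O(\log n)$ of the length at which any word can be.

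Finding a morphism that maps one given word to another is the matching problem for patterns, which is NP-complete [Angluin, 1980]. The known tractable classes are defined by strong structural restrictions, mostly bounded treewidth [Manea and Schmid, 2019]. We obtain a tractable class that contains almost all sufficiently long patterns.

Several ideas are borrowed. The polynomial encoding of strings, and its linearity once lengths are fixed, follow Saarela [2015]. Nowotka and Saarela [2018] align the two sides of an equation by the highest points of a height function, and our algorithm uses a higher-order height. The first-mismatch argument in Lemma 6 comes from the study of binary equality sets [Ehrenfeucht et al., 1983]. Lemma 7 adapts the classical use of critical factorizations [Lothaire, 1983, Ch. 8]. Lemma 8 uses the double sampling of Vapnik and Chervonenkis [1971], with sign patterns counted as in Goldberg and Jerrum [1995].

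§2 and §3 fix notation, §4 treats delimited samples, and §5 defines the learning problem. §6 proves universality. §7 presents the algorithm and §8 its analysis. §9 gives applications and lower bounds, and §10 concludes.

## 2. Preliminaries

Output symbols are identified with positive integers. Positions in a string $s$ are numbered from $0$, its prefix of length $p$ is $s_{<p}$, and $\lambda$ is the empty string. We write $s\sim s'$, and call the strings *comparable*, if one is a prefix of the other. *Suffix-comparable* is the mirror notion. The edit distance $\mathrm{ed}$ counts insertions, deletions and substitutions of single symbols. The maximum norm is $\|\cdot\|$. The letters $C,C_0,C_1,\dots$ denote sufficiently large absolute constants.

Besides the Chernoff, Hoeffding and Paley–Zygmund inequalities, we use three published results.

* **Periodicity** [Fine and Wilf, 1965]. A string of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$.
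* **Critical factorization** [Crochemore and Perrin, 1991, in mirror form]. A nonempty string $A$ with least period $\rho$ factors as $A'A''$, with $|A''|<\rho$, so that every nonempty string comparable with $A''$ and suffix-comparable with $A'$ has length at least $\rho$.
* **Sign patterns** [Warren, 1968; Pollack and Roy, 1993]. Any $M\ge k$ real polynomials of degree at most $D$ in $k$ variables realize at most $(O(DM/k))^k$ sign vectors in $\{-,0,+\}^M$.

Let $\Gamma$ be the group of pairs $(k,F)\in\mathbb Z\times\mathbb Z[z,z^{-1}]$ with product
$$(k,F)(k',F')=(k+k',\,F+z^kF').$$
The map $s\mapsto(|s|,s(z))$, where $s(z)=\sum_i s_iz^i$, is an injective homomorphism. We therefore regard strings as elements of $\Gamma$.

For a nonempty string $R$ and $\gamma=(k,F)$, put
$$[\gamma]_R=(1-z^{|R|})F-(1-z^k)R(z).$$
Direct calculation gives
$$[\gamma\gamma']_R=[\gamma]_R+z^k[\gamma']_R, \tag{1}$$
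and $[\gamma]_R=0$ exactly when $\gamma$ commutes with $R$. Such a $\gamma$ is determined by $k$, so the centralizer of $R$ is abelian.

## 3. Representations of Subsequential Functions

Take a trimmed output-empty delimited transducer in the sense of Jardine et al., and merge its final state with its initial state. The result has the following form.

**Definition 1** A *structure* is a strongly connected directed multigraph with a distinguished state $q_0$ and a set $E$ of $n$ transitions. A *round* is a nonempty path from $q_0$ to $q_0$ that does not visit $q_0$ in between. A *labeling* $h$ assigns a string to each transition, and extends to paths by concatenation. Two labelings are *equivalent* if they agree on all rounds.

Rounds correspond to the words of the domain, and equivalent labelings define the same function. On one state with $n$ loops, a labeling is a morphism and equivalence is equality.

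Fix a spanning tree directed away from $q_0$, and let $a_q$ be its path to $q$. Let $b_q$ be a shortest path from $q$ to $q_0$. For a path $y$, let $\pi(y)\in\mathbb N^d$ count the occurrences of the $d$ transitions outside the tree. Vectors in $\mathbb R^d$ are taken to be zero on tree transitions.

For any assignment $h:E\to\Gamma$ and any transition $e$ from $q$ to $q'$, put
$$\hat h(e)=h(a_q)\,h(e)\,h(a_{q'})^{-1}=(\ell_e,H_e).$$
This is the identity on tree transitions. A path $y$ from $q$ to $q'$ satisfies
$$h(y)=h(a_q)^{-1}\,\hat h(y)\,h(a_{q'}). \tag{2}$$

For a labeling, it follows that $|h(y)|=\ell\cdot\pi(y)$ on closed paths. We call $\ell$ the *length vector* of $h$. Taking the labeling that writes one symbol on a single transition shows that, on closed paths, the count of any transition is a nonzero linear function of $\pi$. If $\iota$ is the indicator vector of the transitions entering $q_0$, then $\iota\cdot\pi(x)=1$ for every round $x$.

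The *basic round* of a transition $e$ from $q$ to $q'$ is $y_e=a_qeb_{q'}$. Let $\xi\in\mathbb R^d$. If $q'=q_0$, then $\xi_e=\xi\cdot\pi(y_e)$. Otherwise $\xi_e=\xi\cdot\pi(y_e)-\xi\cdot\pi(y_{e'})$, where $e'$ is the tree transition into $q'$. Hence
$$\max_e|\xi\cdot\pi(y_e)|\ge\|\xi\|/2. \tag{3}$$

## 4. Deriving an Onward Transducer from Delimited Data

**Theorem 2** *Let $X$ be a finite set of rounds. If $\pi(X)$ spans $\mathbb R^d$, then the values on $X$ of any $h:E\to\Gamma$ determine its values on all rounds. When $h$ is a labeling, an equivalent onward labeling is computable from them in polynomial time. If $\pi(X)$ does not span, two inequivalent labelings agree on $X$.*

**Proof** Choose $d$ rounds in $X$ with independent count vectors. The first components of their values determine $\ell$. For $x=e_1\cdots e_k$, the second component of $h(x)$ is
$$\sum_i z^{\ell\cdot\pi(e_1\cdots e_{i-1})}H_{e_i}.$$
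This gives a linear system for the $H_e$ over $\mathbb Q(z)$. At $z=1$ its rows are the chosen count vectors, so it is nonsingular, and $\hat h$ is determined. Every transition occurs in $X$, so for a labeling all degrees are polynomial in the size of the sample. We can thus evaluate $h$ on any round in polynomial time.

Let $\kappa_{q_0}=\lambda$. For $q\ne q_0$, let $\kappa_q$ be the longest common prefix of the outputs of all rounds beginning with $a_q$. The labels $\kappa_q^{-1}\hat h(e)\kappa_{q'}$ are strings, and they form the usual onward labeling equivalent to $h$. It remains to compute $\kappa_q$.

For each transition $e$ from $p$ to $p'$ such that $p$ is reachable from $q$ while avoiding $q_0$, choose such a path $\alpha$ from $q$ to $p$ with shortest output. This is a shortest-path computation with weights $\ell$. Let $\kappa$ be the longest common prefix of the outputs of all the rounds $a_q\alpha b_p$ and $a_q\alpha eb_{p'}$. These include $a_qb_q$.

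Any round $a_qe_1\cdots e_k$ is linked to $a_qb_q$ by the rounds that follow $a_qe_1\cdots e_i$ and then take the fixed path to $q_0$. By the minimality of $\alpha$, consecutive rounds in this sequence have outputs that share at least $|\kappa|$ initial symbols. Hence $\kappa_q=\kappa$.

Finally, if a nonzero integer vector $\xi$ is orthogonal to $\pi(X)$, consider the labelings $e\mapsto a^{\|\xi\|}$ and $e\mapsto a^{\|\xi\|+\xi_e}$. They agree on $X$, and they are inequivalent by (3). ∎

## 5. Learning Paradigm and Target Classes

**Definition 3** For integers $m\ge1$ and $T\ge2$, an *$(m,T)$-source* is a distribution on rounds of at most $m$ transitions such that
$$\Pr\bigl[\,|\xi\cdot\pi(x)|\ge\|\xi\|/T\,\bigr]\ge1/T\qquad\text{for all }\xi\in\mathbb R^d.$$
We write $K=mT$. A *text* is a sequence $w=x_1\cdots x_N$ of rounds. In a *random text* they are drawn independently from the source. A *stretch* is an interval of consecutive rounds of the text.

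By (3), the displayed condition holds whenever each basic round has probability at least $1/T$. Under any $(m,T)$-source, each transition occurs in a round with probability at least $1/T$. Hence $n\le K$.

The learner receives the structure and a random text $w$. An adversary who has seen $w$ chooses a labeling $h$, edits the string $h(w)$, and gives the result to the learner.

**Definition 4** A labeling is *periodic* if the outputs of its rounds commute pairwise, or equivalently are powers of one string. Otherwise it is *aperiodic*. Labelings $g$ and $h$ are *conjugate* if, possibly after exchanging them, some string $u$ satisfies $u\,g(x)=h(x)\,u$ for all rounds $x$.

Both notions are forced by the problem. If $d\ge2$, the unary labelings in the proof of Theorem 2, with $\xi\perp\pi(w)$, show that no text identifies all periodic targets. Conjugate labelings differ by moving every word boundary across the same string $u$. Their outputs on any text are within $2|u|$ edits of each other.

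## 6. Universal Examples

Fix an $(m,T)$-source. We first show that two fixed labelings soon disagree, and then treat all pairs at once. A *block* consists of $T$ or $T+1$ independent rounds, the number being chosen by a fair coin.

**Lemma 5** *If $\varphi,\psi:E\to\Gamma$ differ on some round, they differ on a random block with probability at least $1/6$.*

**Proof** By Theorem 2, the count vectors of the rounds on which they agree lie in a hyperplane. So they differ on a random round with probability $\theta\ge1/T$.

Let $P_t$ be the probability that they agree on a sequence of $t$ rounds. Agreement survives a further round only if they agree on that round, and it is restored only if they differ on it. Thus
$$P_{t+1}\le(1-\theta)P_t+\theta(1-P_t).$$
If $\theta\le1/2$, then $P_T\le(1+(1-2\theta)^T)/2<2/3$. Otherwise $P_{T+1}\le1-P_T/2$. In both cases $\min(P_T,P_{T+1})\le2/3$. ∎

**Lemma 6 (Divergence)** *Let $g,h$ be aperiodic, let $Z$ consist of $k$ independent rounds, and put $\varepsilon_k=(1-1/2400)^{\lfloor k/(5T+5)\rfloor}$.*

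1. *For each finite or infinite string $Y$, $\Pr[h(Z)\text{ is a prefix of }Y]\le\varepsilon_k$.*
2. *If $g$ and $h$ are not conjugate, then $\Pr[u\,g(Z)\sim u'h(Z)]\le\varepsilon_k$ for all strings $u,u'$.*

*The mirror statements also hold.*

**Proof** Failure of either property persists when $Z$ is extended. It therefore suffices to show that $5T+5$ rounds cause failure with probability at least $1/2400$, and then to iterate.

Let $\alpha,\beta,\alpha',\beta',\gamma$ be independent blocks. With probability at least $1-(1-1/T)^T>0.63$, the string $h(\alpha)$ is nonempty. Its centralizer is then abelian, so conjugating $h$ by $h(\alpha)$ changes its value on some round. By Lemma 5,
$$\Pr[h(\alpha\beta)\ne h(\beta\alpha)]\ge1/10.$$
Distinct strings of equal length cannot both be prefixes of $Y$. This proves part 1.

For part 2 we may assume $u\sim u'$. Since $g$ and $h$ are not conjugate, the assignments $ugu^{-1}$ and $u'hu'^{-1}$ differ on some round. Put $Z_1=\alpha\beta\alpha'\beta'$ and $Z_2=\beta\alpha\beta'\alpha'$. Using $\alpha,\beta$ for $h$ and $\alpha',\beta'$ for $g$, we have, with probability at least $1/600$,
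$$h(Z_1)\ne h(Z_2),\qquad g(Z_1)\ne g(Z_2),\qquad u\,g(\gamma)u^{-1}\ne u'h(\gamma)u'^{-1}. \tag{4}$$

Assume (4). Let $c_g$ be the longest common prefix of $g(Z_1)$ and $g(Z_2)$, and define $c_h$ likewise. Each is followed by a mismatch, because the two strings have equal length.

Suppose that $s\,g(Z_i)\sim s'h(Z_i)$ for $i=1,2$. If $|sc_g|<|s'c_h|$, then at position $|sc_g|$ the left sides have different symbols while the right sides have the same symbol. This is impossible, and so is the reverse inequality. Hence $sc_g=s'c_h$.

If comparability held for all four sequences $Z_1,Z_2,\gamma Z_1,\gamma Z_2$, we would obtain
$$uc_g=u'c_h\qquad\text{and}\qquad u\,g(\gamma)c_g=u'h(\gamma)c_h.$$
Multiplying the second equation by the inverse of the first contradicts (4). So one of the four sequences fails with probability at least $1/2400$. Given the block sizes, each consists of at most $5T+5$ independent rounds. The mirror proofs are the same. ∎

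There are infinitely many pairs of labelings, so a union bound does not apply. The next lemma limits the ways in which outputs can be aligned, however long the labels are.

Let $A$ have length $L$, least period $\rho$ and critical factorization $A'A''$ as in §2. An occurrence of $A$ at position $p$ of a string $y$ is *final* if $p+\rho+L\le|y|$ and $A$ does not occur at $p+\rho$. The position $p+|A'|$ is then a *mark* of $y$.

**Lemma 7 (Four offsets)** *For each string $s$ with $|s|\le L$, there are at most four offsets at which an occurrence of $s$, in any string, can contain a mark.*

**Proof** Let $k<k'$ be two such offsets. The factor of $s$ between them begins at a mark in one string and ends at a mark in another. It is therefore comparable with $A''$ and suffix-comparable with $A'$, so $k'-k\ge\rho$. In particular, at most one offset is below $\rho$, and at most one exceeds $|A'|$.

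Now let $\rho\le k\le|A'|$, and let $b$ be the length of the longest prefix of $s$ with period $\rho$. Since $s_{<k}$ lies inside $A$, we have $k\le b$. If $b\ge k+2\rho$, then $s_{<b}$ overlaps $A$ in at least $\rho$ positions and continues its period at least $\rho$ positions past its end. The occurrence would then not be final. So $b-2\rho<k\le b$, which allows at most two further offsets. ∎

Assume from now on that $N\ge3$ and $N\ge CnK\log N$, and put $W=\lceil C_0K\log N\rceil$. A stretch of $W$ rounds is *balanced* if the count of every transition is within $10\%$ of its expectation. Let $\mu_h$ be the expected output length of a round. Under every labeling $h$, a balanced stretch has output length between $0.9W\mu_h$ and $1.1W\mu_h$.

Call $(g,h)$ *admissible* if both are aperiodic, $1/2\le\mu_g/\mu_h\le2$, and no label of $g$ is longer than the longest label of $h$. A *match* for $(g,h)$ is a pair of stretches $(I,I')$ such that:

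* $I$ has $8W$ rounds, and $I'$ has between $W$ and $21W$ rounds;
* $h(I)$ is a factor of $g(I')$;
* if $g$ and $h$ are conjugate, then $I$ and $I'$ are disjoint.

**Lemma 8 (Few matches)** *With probability at least $1-1/N$, every stretch of $W$ rounds is balanced, and no admissible pair has $J=C_1n$ matches whose unions $I\cup I'$ are pairwise disjoint.*

**Proof** By Chernoff's bound, balance fails with probability at most $2nN\exp(-W/(300K))\le1/(2N)$.

*An explicit event.* Fix the positions of $I$ and $I'$, and an admissible pair for which they satisfy the first and third conditions of a match. Let $A=h(e^*)$ be a longest label, and let $R=A_{<\rho}$. For every label of $g$ and $h$, choose four offsets, with repetition if necessary, that include those of Lemma 7.

Let $\mathcal M$ be the event that all $W$-round stretches inside $I$ or $I'$ are balanced, and that one of the following holds.

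* (i) The output of $h$ from the first occurrence of $e^*$ in $I$ to the end of the $2W$-th round of $I$ is a prefix of $RRR\cdots$.
* (ii) One can cut $h(I)$ and $g(I')$, each at a chosen offset of one of its labels, so that the left part of $h(I)$ is a suffix of the left part of $g(I')$, and its right part is a prefix of the right part of $g(I')$.

In a balanced text, a match implies $\mathcal M$. Indeed, a mark of $h(I)$ is also a mark of $g(I')$, which gives (ii). If $h(I)$ has no mark, the period of $A$ continues from the first $e^*$ to within $\rho$ symbols of the end. The first and last $W$ rounds of $I$ both contain $e^*$, so (i) holds.

*Its probability.* Condition on the first $W$ rounds of $I$. By Lemma 6(1), case (i) has probability at most $\varepsilon_W$.

In case (ii), each cut is specified by a round, a place in that round and one of four offsets. There are at most $16N^4$ specifications, and we fix one. One part of $h(I)$ has length at least $3.6W\mu_h\ge1.8W\mu_g$. By symmetry, suppose it is the right part. It is longer than the output of $W$ balanced rounds under either labeling.

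If $I$ and $I'$ are disjoint, condition on $I'$ and on the cut round of $I$. Lemma 6(1), applied to the next $W-1$ rounds of $I$, gives the bound $\varepsilon_{W-1}$.

Otherwise $g$ and $h$ are not conjugate. Let $t$ be the later of the two cut rounds, condition on the rounds up to $t$, and let $Z$ be the next $W-1$ rounds. Let $u$ and $u'$ be the outputs of $g$ and $h$ from their respective cuts to the end of round $t$. On a side whose cut is in round $t$, the common right part covers the whole output of $Z$. Hence $u\,g(Z)\sim u'h(Z)$, and Lemma 6(2) gives the same bound.

For large $C_0$, it follows that $\Pr[\mathcal M]\le N^{-10}$.

*Counting behaviors.* Given $e^*$ and the contents of $I$ and $I'$, the event $\mathcal M$ is a Boolean combination of $N^{O(1)}$ prefix and suffix relations. These are relations between products of $O(n)$ parameter strings, namely $R$ and the pieces of the labels. For (i), note that $y$ is a prefix of $RRR\cdots$ exactly when it is a prefix of $Ry$.

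Choose an integer base $b$ larger than all symbols used. Represent a string $s$ by the real interval with left end $\sum_is_ib^{-i-1}$ and length $b^{-|s|}$. Concatenation is polynomial in these two numbers, and the prefix relation is inclusion of intervals. Suffixes are handled by also representing the reversed strings.

Now take any list of at most $N^{11}$ contents for $(I,I')$. By the sign-pattern bound, the truth values of $\mathcal M$ on this list form at most $N^{C_2n}$ patterns as $g$ and $h$ vary.

*Double sampling.* Fix the positions of $J$ pairs with pairwise disjoint unions. There are at most $N^{3J}$ choices. The contents of the $J$ unions are independent. Let $p$ be the probability that some pair $(g,h)$ allowed for these positions satisfies $\mathcal M$ on all of them.

Put $k=N^{10}$, and draw $k-1$ further independent copies of each content. If such a pair exists, fix one. By Markov's inequality, with probability at least $1/2$ it satisfies $\mathcal M$ on at most $2J$ of the copies.

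Randomly order each of the $J$ rows of $k$ contents, and condition on the resulting array. The places of the originals are independent and uniform. A pattern with at most $3J$ true entries includes all the originals with probability at most $(3/k)^J$, by the inequality of arithmetic and geometric means. Therefore
$$p\le2N^{C_2n}(3N^{-10})^J.$$
For $C_1\ge C_2+1$, we get $N^{3J}p\le1/(2N)$. ∎

**Theorem 9 (Universality)** *Let $w$ be a random text from an $(m,T)$-source, with $N\ge3$ and $N\ge CnK\log N$. With probability at least $1-1/N$, the following hold simultaneously for every aperiodic labeling $h$ and every labeling $g$.*

1. *If $\mathrm{ed}(g(w),h(w))\le N/(CK\log N)$, then $g$ and $h$ are conjugate.*
2. *If $g(w)=h(w)$, then $g$ and $h$ are equivalent.*

**Proof** Assume the conclusion of Lemma 8. By the choice of $C$, the ratio $N/W$ is a large multiple of $J$, and the number of edits is at most $\varepsilon N/W$ for a small absolute $\varepsilon$.

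We first claim that $h(w)$ is not within $\varepsilon N/W$ edits of a power of any string $P$ with $0<|P|\le W\mu_h$. Suppose it is. Divide the text into stretches of $20W$ rounds. At least $J$ of their outputs are untouched by the edits. Split each of these stretches into a first part $I$ of $8W$ rounds and a remainder $I'$. Both outputs are factors of $PPP\cdots$, and
$$|h(I')|\ge10.8W\mu_h\ge|h(I)|+|P|.$$
So $(I,I')$ is a match for $(h,h)$. This contradicts Lemma 8 and proves the claim.

Now assume the hypothesis of part 1. By balance, $|h(w)|$ is within $20\%$ of $N\mu_h$, and likewise for $g$. Since $\mu_h\ge1/T$, the bound on the edits gives $1/2\le\mu_g/\mu_h\le2$.

Every label of $g$ has length at most $T\mu_g$, so every round of the text has output length at most $K\mu_g\le W\mu_h$ under $g$. By the claim, $g$ is not periodic.

Suppose that $g$ and $h$ are not conjugate. Exchanging them if necessary, we may assume that $(g,h)$ is admissible. Divide the text into stretches $I$ of $8W$ rounds. All but $\varepsilon N/W$ of the strings $h(I)$ are untouched, and these occur at disjoint places in $g(w)$. For each one, let $I'$ be the shortest stretch whose output under $g$ covers that place.

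We have $3.6W\mu_g\le|h(I)|\le17.6W\mu_g$. So $I'$ has between $3W$ and $21W$ rounds, and different stretches $I'$ share at most an end round. Each union $I\cup I'$ therefore meets only a bounded number of the others. A greedy choice yields $\Omega(N/W)\ge J$ matches with disjoint unions, contrary to Lemma 8. This proves part 1.

For part 2, let $u$ be the conjugating string given by part 1. It commutes with $h(w)$. The source has rounds $x,y$ with $h(xy)\ne h(yx)$, since outputs of blocks fail to commute with positive probability. The string $u$ is comparable with both of these outputs, or suffix-comparable with both. Hence $|u|<|h(xy)|\le2K\mu_h$. If $u$ were nonempty, $h(w)$ would be a power of its primitive root, contrary to the claim. So $u=\lambda$. ∎

## 7. The Inference Algorithm

By Theorem 2, it suffices to find the length vector, since this restores the boundaries. The algorithm computes from $v=h(w)$ a height that follows an unknown linear function of the input. It uses this height to align the two strings approximately, and then obtains exact linear equations for $\ell$. Both stages rest on the following expansion.

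**Lemma 10** *Let $h$ be aperiodic, $R$ a nonempty string and $q$ a state. There are $r\ge0$ and $\eta,\chi\in\mathbb Z^d$, with $\eta\ne0$, such that for every path $y=e_1\cdots e_k$,*
$$[h(a_q)^{-1}\hat h(y)h(a_q)]_R=(\eta\cdot\pi(y))(z-1)^r+\bigl(\Lambda_\eta(\ell,y)+\chi\cdot\pi(y)\bigr)(z-1)^{r+1}+O((z-1)^{r+2}),$$
*where $\Lambda_\eta(\ell,y)=\sum_{i<j}\ell_{e_i}\eta_{e_j}$. If $y$ is closed at $q$, the left side is $[h(y)]_R$.*

**Proof** Let $G_e=[h(a_q)^{-1}\hat h(e)h(a_q)]_R$. If all $G_e$ vanished, the $\hat h(e)$ would lie in a conjugate of the abelian centralizer of $R$, and $h$ would be periodic. Let $r$ be the least order of vanishing of the $G_e$ at $z=1$. Let $\eta_e$ and $\chi_e$ be their Taylor coefficients of orders $r$ and $r+1$. Apply (1) and expand the powers of $z$. The last assertion is (2). ∎

For a text $w$, write $\pi_t=\pi(x_1\cdots x_t)$ and $B=\lfloor N^{1/200}\rfloor$. No attempt is made to optimize exponents.

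**Definition 11** A text is *typical* if $B\ge\max(n,16)$ and the following hold.

* **(T1)** Each round has at most $B$ transitions, and any $B$ consecutive rounds use every transition.
* **(T2)** For all $s<t$, $\ \|\pi_t-\pi_s-(t-s)\pi_N/N\|_1\le B\sqrt{t-s}$.
* **(T3)** Whenever $U\ge B$, $\ s+U\le t\le N-U$ and $\xi\cdot\pi_N=0$,
$$\max_{0\le j\le U}\bigl|\xi\cdot\bigl((\pi_{t+j}-\pi_t)-(\pi_{s+j}-\pi_s)\bigr)\bigr|\ge\|\xi\|\sqrt U/B.$$

Typicality is decidable in polynomial time. For (T3), one solves a linear program for each $U,s,t$ and each choice of a coordinate with $\xi_e=\|\xi\|=1$.

Given $v$ and integers $r$ and $L$, put $\mu=|v|/N$. The *height* $S(p)$ is the Taylor coefficient of order $r$ of $z^{-p}[v_{<p}]_v$ at $z=1$. Its *envelope* and *profile* are
$$\bar S(y)=\max\{S(p):y\le p<y+2B^2L\},\qquad \Phi_y(j)=\bar S(y+j\mu)-\bar S(y).$$

Given a transition $e^*$, let $c_t$ be the part of $w$ that starts just before its first occurrence and ends just before its first occurrence after round $t$. Each $c_t$ is a closed path at the source of $e^*$, and $c_0$ is empty.

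> **Algorithm 1**
>
> **Data:** a structure, a typical text $w$ and a string $v$.
> **Result:** a list of labelings that map $w$ to $v$.
>
> For each $r<2|v|$, each transition $e^*$ and each occurrence of a nonempty factor $A$ of $v$, do the following. Let $P_0$ be the position of this occurrence, let $L=|A|$, and let $R$ be the prefix of $A$ whose length is its least period.
>
> 1. Choose $\tilde\eta$ minimizing $\max_{j\le N/4}|\Phi_0(j)-\tilde\eta\cdot\pi_j|$.
> 2. For each $t\le N/4$, choose a position $y_t\le|v|/3$ minimizing $\max_{j\le B^{24}}|\Phi_{y_t}(j)-\tilde\eta\cdot(\pi_{t+j}-\pi_t)|$.
> 3. Choose $\tilde\ell$ minimizing $\max_{t\le N/4}|y_t-\tilde\ell\cdot\pi_t|$.
> 4. For each $t\le3B^{50}$, find an occurrence of $A$ at a position $P'_t$ within $L/4$ of $P_0+\tilde\ell\cdot\pi(c_t)$. Put $F_t=z^{-P_0}([v_{<P'_t}]_R-[v_{<P_0}]_R)$.
> 5. Let $r'$ be the least order of vanishing of the $F_t$ at $1$. Find $\zeta$ such that their coefficients of order $r'$ are $\zeta\cdot\pi(c_t)$. Then find $\ell,\chi$ such that their coefficients of order $r'+1$ are $\Lambda_\zeta(\ell,c_t)+\chi\cdot\pi(c_t)$.
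> 6. Cut $v$ at the positions $\ell\cdot\pi_t$ and apply Theorem 2. List the resulting labeling if it maps $w$ to $v$.

Steps 1 and 3 are linear programs, and step 5 solves two linear systems. An iteration is abandoned if a step fails, or if it exceeds the polynomial time that suffices for the correct choice of $r,e^*,A$.

## 8. The Theoretical Learning Result

**Lemma 12 (Data complexity)** *A random text from an $(m,T)$-source with $N\ge K^C$ is typical with probability at least $1-1/N$.*

**Proof** By the choice of $C$, the number $B$ exceeds each of the fixed polynomials in $K$ and $\log N$ used below. Condition (T1) follows from a union bound.

Let $\bar\pi=\mathbb E\,\pi(x)$. By Hoeffding's inequality, except with probability $1/(3N)$,
$$\|\pi_t-\pi_s-(t-s)\bar\pi\|_1\le B_0\sqrt{t-s}\quad\text{for all }s<t, \tag{5}$$
where $B_0=O(nm\sqrt{\log N})$. This gives (T2).

For (T3), first let $\|\xi\|=1$ and $\xi\cdot\bar\pi=0$. The variable $\xi\cdot\pi(x)$ is bounded by $m$ and has variance at least $T^{-3}$. Let $Y$ be the difference of its sums over two disjoint groups of $b$ rounds. Then $\mathbb EY^2\ge2b/T^3$ and $\mathbb EY^4\le12b^2m^4$. By Paley–Zygmund,
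$$\Pr\bigl[|Y|\ge\sqrt{b/T^3}\bigr]\ge1/(12m^4T^6).$$

Take a net of these unit vectors with mesh $1/(4B_0T^{3/2})$ and size $N^{O(n)}$. In each of the two stretches of (T3), take the first $G$ groups of $b=\lfloor U/G\rfloor$ rounds, where $G$ is a large constant multiple of $nm^4T^6\log N$. Except with probability $1/(3N)$, for every net vector and every $U,s,t$, some pair of corresponding groups has $|Y|\ge\sqrt{b/T^3}$.

By (5), half of this bound holds for all the unit vectors. At one end of that pair of groups, the difference in (T3) is therefore at least $\sqrt{b/T^3}/4$.

Finally, if $\xi\cdot\pi_N=0$, apply this to $\xi-(\xi\cdot\bar\pi)\iota$. That vector has the same differences in (T3), and by (5) its norm is at least $\|\xi\|/2$. ∎

In the next four lemmas, $w$ is typical. No further randomness is used in them.

**Lemma 13** *For all $\xi\in\mathbb R^d$, $U\ge B$ and $s\le N-2U$,*
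$$\|\xi\|\le\frac{B^2}{\sqrt U}\max_{j\le2U}|\xi\cdot(\pi_{s+j}-\pi_s)|.$$

**Proof** Call the maximum $M$, and write $\xi=\xi'+c\iota$ with $\xi'\cdot\pi_N=0$. Condition (T3) with $t=s+U$ gives $\|\xi'\|\le3BM/\sqrt U$. Then (T2) gives
$$|c|U\le M+B\sqrt U\|\xi'\|\le(1+3B^2)M.$$
Add the two bounds, using $U\ge B\ge16$. ∎

Let $h$ be aperiodic with $h(w)=v$. Take $r$ and $\eta$ from Lemma 10 with $R=v$ and $q=q_0$. Since $[v]_v=0$, we have $\eta\cdot\pi_N=0$. By Lemma 13, the count vectors of the rounds of $w$ span $\mathbb R^d$. Hence some $[h(x_t)]_v$ vanishes to order exactly $r$, and so $r<2|v|$.

We follow the iteration that has this $r$, a longest label $A=h(e^*)$, and the occurrence of $A$ written by the first $e^*$ in $w$. Put $p_t=\ell\cdot\pi_t$.

By (T1), a round writes at most $BL$ symbols, and $B$ consecutive rounds write at least $L$. Thus $\mu\ge L/(2B)$. Also $\|\ell\|\le BL$, so (T2) gives
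$$|p_{t+j}-p_t-j\mu|\le B^2L\sqrt j. \tag{6}$$
If position $p$ is written by round $t'+1$, then
$$|t'-t|\le B\,(|p-p_t|/L+1). \tag{7}$$
By (6), $t\le N/4$ implies $p_t\le|v|/3$, and $p_t\le|v|/3$ implies $t\le N/2$.

**Lemma 14 (Profile)** *If $0\le y\le|v|/3$, $\ t\le N/2$, $\ |y-p_t|\le BL$ and $1\le U\le N/4$, then for all $j\le U$,*
$$|\Phi_y(j)-\eta\cdot(\pi_{t+j}-\pi_t)|\le B^4U^{1/4}\|\eta\|.$$

**Proof** Suppose position $p$ is written at offset $k$ of a transition $e$ leaving $q$, after the input path $\alpha$. By (2), $v_{<p}=\hat h(\alpha)s$, where $s=h(a_q)h(e)_{<k}$. By (1),
$$z^{-p}[v_{<p}]_v=z^{-p}[\hat h(\alpha)]_v+z^{-|s|}[s]_v.$$
Therefore
$$S(p)=\eta\cdot\pi(\alpha)+o(e,k),$$
where $o(e,k)$ depends only on $e$ and $k$. These terms may be far larger than $\|\eta\|$, and the envelope serves to remove them. Let $o^*$ be their maximum.

Put $a=2B^2\sqrt U$. By (6), every position in the window defining $\bar S(y+j\mu)$ is within $2aL$ of $p_{t+j}$. By (7), it is written by a round $t'+1$ with $|t'-t-j|\le3aB$. For the corresponding path $\alpha$, conditions (T1) and (T2) give
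$$|\eta\cdot(\pi(\alpha)-\pi_{t+j})|\le(B\sqrt{3aB}+B)\|\eta\|\le\tfrac12B^4U^{1/4}\|\eta\|.$$

The window lies inside $v$ and contains the outputs of $B$ consecutive rounds. So it contains a position with $o(e,k)=o^*$. Consequently $\bar S(y+j\mu)$ differs from $o^*+\eta\cdot\pi_{t+j}$ by at most the last bound. Subtract the same estimate for $j=0$. ∎

**Lemma 15 (Approximate lengths)** *Step 3 gives $\|\tilde\ell-\ell\|\le B^{-72}L$.*

**Proof** By Lemma 14 and the choice of $\tilde\eta$, we have $|(\tilde\eta-\eta)\cdot\pi_j|\le2B^4N^{1/4}\|\eta\|$ for $j\le N/4$. Lemma 13 with $U=\lfloor N/8\rfloor$ gives
$$\|\tilde\eta-\eta\|\le6B^6N^{-1/4}\|\eta\|\le B^{-43}\|\eta\|.$$
So replacing $\tilde\eta$ by $\eta$ changes the objective of step 2 by at most $\|\eta\|$. By Lemma 14, the candidate $p_t$ has objective at most $(B^{10}+1)\|\eta\|$.

Let $y_t$ be written by round $t'+1$. Applying Lemma 14 to $y_t$ and $t'$, we obtain, for all $j\le B^{24}$,
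$$\bigl|\eta\cdot\bigl((\pi_{t'+j}-\pi_{t'})-(\pi_{t+j}-\pi_t)\bigr)\bigr|\le(2B^{10}+2)\|\eta\|<B^{11}\|\eta\|.$$
By (T3), $|t'-t|<B^{24}$, and hence $|y_t-p_t|\le B^{25}L$. Thus $|(\tilde\ell-\ell)\cdot\pi_t|\le2B^{25}L$ for $t\le N/4$. Lemma 13 now gives $\|\tilde\ell-\ell\|\le6B^{27}L/\sqrt N\le B^{-72}L$. ∎

**Lemma 16 (Exact lengths)** *Step 5 returns the length vector of $h$.*

**Proof** For $t\le3B^{50}$, the path $c_t$ has at most $4B^{51}$ transitions. The string $A$ occurs at $P_t=P_0+\ell\cdot\pi(c_t)$. By Lemma 15, step 4 therefore succeeds, and $|P'_t-P_t|\le L/2$.

If this distance is nonzero, it is a period of $A$, and by the periodicity theorem it is a multiple of $|R|$. So the factor between the two positions is a power of $R$, and it contributes nothing in (1). Hence
$$F_t=[h(c_t)]_R$$
exactly, even when step 4 has found the wrong occurrence.

By (T1), the vector $\pi(c_{s+j})-\pi(c_s)$ differs from $\pi_{s+j}-\pi_s$ by at most $2B^2$ in $\|\cdot\|_1$. Lemma 13 with $U=B^{10}$ therefore gives, for all $\xi$ and all $s\le2B^{50}$,
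$$\|\xi\|\le\max_{j\le2B^{10}}|\xi\cdot(\pi(c_{s+j})-\pi(c_s))|. \tag{8}$$
In particular, the vectors $\pi(c_t)$ span $\mathbb R^d$.

Apply Lemma 10 to $R$ and the source of $e^*$. By spanning, $r'$ and $\zeta\ne0$ are the order and the leading vector of that lemma. The true length vector thus belongs to a solution of the second system in step 5.

Let $(\ell',\chi')$ be the difference of two solutions, and put $\xi_s=(\ell'\cdot\pi(c_s))\zeta+\chi'$. For $j\le2B^{10}$, write $c_{s+j}=c_su$, so that $|u|\le3B^{11}$. Subtracting the equations for $c_{s+j}$ and $c_s$ gives
$$\xi_s\cdot\pi(u)=-\Lambda_\zeta(\ell',u).$$
By (8), $\|\xi_s\|\le5B^{22}\|\ell'\|\|\zeta\|$. Since $\xi_s-\xi_0=(\ell'\cdot\pi(c_s))\zeta$, we get $|\ell'\cdot\pi(c_s)|\le10B^{22}\|\ell'\|$.

Thus $|\ell'\cdot\pi_s|\le11B^{22}\|\ell'\|$ for all $s\le2B^{50}$. Lemma 13 with $U=B^{50}$ yields $\|\ell'\|\le(11/B)\|\ell'\|$, so $\ell'=0$. ∎

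**Theorem 17** *For every typical text $w$ and every string $v$, Algorithm 1 runs in time polynomial in $N+|v|$. Its list contains, up to equivalence, every aperiodic labeling $h$ with $h(w)=v$.*

**Proof** There are $O(n|v|^3)$ iterations. In the iteration followed above, all polynomials have polynomially bounded degree, and their Taylor coefficients have polynomially many bits. Lemma 16 shows that step 6 cuts $v$ into the strings $h(x_t)$. The count vectors of these rounds span $\mathbb R^d$, so Theorem 2 returns a labeling equivalent to $h$. ∎

**Theorem 18 (Efficient learning)** *There is a polynomial-time learner with the following property. Let $w$ be a random text from an $(m,T)$-source with $N\ge K^C$. With probability at least $1-2/N$, for every aperiodic $h$ and every string $v$ with*
$$\mathrm{ed}(v,h(w))\le N/(K^C\log N),$$
*the learner, given the structure, $w$ and $v$, returns a labeling conjugate to $h$. If $v=h(w)$, it returns a labeling equivalent to $h$.*

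**Proof** Run Algorithm 1 on every typical stretch of $w$, paired with every factor of $v$. Return a listed labeling $g$ that minimizes $\mathrm{ed}(g(w),v)$.

Let $N_0=K^{C_3}$ be large enough for Lemma 12, and take $C$ much larger than $C_3$. Divide the text into $\lfloor N/N_0\rfloor$ stretches of $N_0$ rounds. By independence, at least half of them are typical, except with probability $1/N$.

There are too few edits to touch the outputs of all these typical stretches. So, by Theorem 17, some listed labeling is equivalent to $h$. Therefore $\mathrm{ed}(g(w),h(w))\le2\,\mathrm{ed}(v,h(w))$, and Theorem 9 applies. ∎

## 9. Demonstrations

### 9.1. Input Strictly Local Functions

Consider the standard structure for Input Strictly $k$-Local functions over an alphabet $\Sigma$ of at least two letters. With the natural spanning tree, its basic rounds are words of length at most $k$. Choose a length uniformly from $0,\dots,k$, and then choose letters uniformly. This is a source with $m=k+2$ and $T=(k+1)|\Sigma|^k$, so $K=O(k^2n)$. By Theorem 9, one text of $O(k^2n^2\log n)$ words determines every aperiodic function in the class, with high probability.

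The devoicing, deletion and epenthesis processes of Jardine et al. all leave a lone vowel and a lone voiceless obstruent unchanged. They are therefore aperiodic, and any conjugating string is empty. For these processes, Theorems 9 and 18 give exact identification even after edits.

### 9.2. Periodicity Forcing Words

On one state with $n\ge2$ loops, the uniform distribution is a $(1,n)$-source.

**Corollary 19** *For $N\ge Cn^2\log n$, at least a fraction $1-1/N$ of the words $w$ of length $N$ on $n$ letters are periodicity forcing and satisfy*
$$\mathrm{ed}(g(w),h(w))>N/(Cn\log N)$$
*for all nonconjugate morphisms $g,h$ that are not both periodic. No word shorter than $n^2$ is periodicity forcing over $n$ letters. For every word of length $N$, some such pair has distance at most $N/n$.*

**Proof** The first assertion is Theorem 9. The other two are elementary and are not claimed as new; compare Day et al. [2015].

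If $N<n^2$, some letter $x$ occurs fewer than $n$ times. Map $x$ to $a^iba^j$, and map every other letter to a power of $a$. There are $n+1$ exponents. The image of $w$ is determined by at most $n$ linear forms in them, namely the lengths of its runs of $a$. So two different choices of positive exponents give the same image, and both morphisms are aperiodic.

For the last assertion, take an aperiodic morphism and append one symbol to the image of a rarest letter. ∎

### 9.3. Pattern Languages

A *pattern* is a word over variables and terminals. It *matches* $v$ if some morphism that fixes the terminals maps it to $v$. Matching remains NP-complete for patterns of length at least $n^C$, because a pair $(w,v)$ can be replaced by $(w^k,v^k)$.

**Corollary 20** *There is a class of patterns, recognizable in polynomial time, on which matching is decidable in polynomial time for every string $v$, with or without erasing. For $n\ge2$ and $N\ge n^C$, it contains at least a fraction $1-1/N$ of the patterns of length $N$ on any $n$ symbols.*

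**Proof** Take the typical texts of the one-state structure, treating terminals as further loops. Lemma 12 gives their density. Theorem 17 lists all aperiodic solutions, and each can be tested against the conditions on terminals and erasure.

The case $v=\lambda$ is immediate. Otherwise, a periodic solution maps every symbol to a power of the primitive root $P$ of $v$. The conditions on terminals and erasure either exclude this, fix an exponent, or require it to be positive. What remains is one linear equation in nonnegative integers with right side $|v|/|P|$, which dynamic programming solves. ∎

## 10. Conclusion

Knowledge of the structure lets a learner do without delimiters, repeated examples and error-free data. Under the sources of Definition 3, one random text identifies all aperiodic targets simultaneously, up to a shift of boundaries if the output has been edited. For morphisms, this happens within a logarithmic factor of the least possible length and of the greatest possible error tolerance.

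We have not shown that these nearly optimal bounds can be attained in polynomial time. The algorithm needs a much longer text and tolerates fewer errors. Closing this gap is the main open problem. It also remains open whether the logarithmic factors in Corollary 19 can be removed.
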